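# Long-Term Fairness in Every Episode at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin, Raab, Liu and Liu (2023) model long-term fairness as a constrained linear MDP with $d$ features, horizon $H$ and actions in $[0,1]^m$. Under Slater's condition, they bound regret and cumulative unfairness over $K$ episodes by $\tilde O(\sqrt{d^3H^4K})$. We reduce both bounds to $\tilde O(\sqrt{d\min\{m,d\}H^3K})$ plus a lower-order term, and we prove a matching lower bound. Our guarantee does not use Slater's condition and allows no cancellation between episodes. It holds for any sequence of initial populations fixed in advance, with each episode compared to the best fair policy for its own population. Before each deployment, the algorithm also announces a bound on the unfairness and suboptimality of that deployment.

## 1 Introduction

A classifier that is deployed repeatedly changes the population it serves. Yin et al. (2023) treat the population as a state and the classifier as an action, and they constrain the disparity accumulated over an episode. Their algorithm, L-UCBFair, has regret and *distortion* (cumulative constraint violation) $\tilde O(\sqrt{d^3H^4K})$. It requires a known feasibility margin, and it lets a surplus of fairness for one population offset a deficit for another.

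Our main contribution is to show that **fairness can be certified separately in each episode, for arbitrary initial populations, at the minimax rate of unconstrained learning**. The positive parts of the reward and fairness shortfalls both sum to

$$\tilde O\Big(\sqrt{d\min\{m,d\}H^3K}+d^{9/5}H^3K^{2/5}\Big).$$

Yin et al. use one threshold per group, so $m=2$ in their experiments. For constant $m$, our leading term is smaller than their bound by a factor $d\sqrt H$.

Our second contribution is a lower bound that matches the leading term in $d$, $m$, $H$ and $K$, up to logarithms.

### 1.1 Related Work

**Fairness under Population Dynamics.** Liu et al. (2018) and Raab and Liu (2021) show how myopic fairness rules can fail when the population responds. We take the online formulation, the Lipschitz assumption and the discretization of actions from Yin et al. (2023).

**Constrained Linear MDPs.** L-UCBFair extends the finite-action method of Ghosh et al. (2022). Guarantees without cancellation are studied by Ghosh et al. (2024), by Kitamura et al. (2025) with a known safe policy, and by Peng et al. (2026). The closest results use one fixed initial state:

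- Yu et al. (2026) bound signed regret and cancellation-free violation by $\tilde O(\sqrt{d^3H^4K}+\sqrt{dH^5K}+d^3H^4)$ without Slater's condition. They also allow adversarial losses under full feedback.
- Zhou (2026) bounds both cancellation-free criteria by $\tilde O(d^{5/2}H^2\sqrt K)$ without Slater's condition, using Markov policies and a weaker normalization than ours.

**Dependence on Dimension.** For unconstrained linear MDPs, He et al. (2023) and Agarwal et al. (2023) attain $\tilde O(d\sqrt{H^3K})$. The matching lower bound of Zhou, Gu and Szepesvári (2021) uses exponentially many actions, and we adapt its construction. With few actions, a $\sqrt d$ dependence is known for linear bandits (Auer, 2002; Chu et al., 2011) and for MDPs with a simulator (Dai et al., 2023).

**Borrowed Techniques.** Our tiers descend from the sample splitting of Auer (2002). The regression weights follow Zhou and Gu (2022) and He et al. (2023), and the pilot is reward-free exploration in the style of Wang et al. (2020). Adding evaluation errors in squares across steps is familiar from off-policy evaluation (Duan and Wang, 2020). A measure dominating all state distributions also appears in Zhou (2026). Policy certificates are due to Dann et al. (2019), and our price search adapts the classical center-of-gravity method.

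## 2 Problem Formulation

**States, Actions, and Policies.** The state space $\mathcal S$ is measurable and $\mathcal A=[0,1]^m$. At each visited pair $x=(s,a)$, the agent observes a reward $r(x)\in[0,1]$ and a utility $g(x)\in[0,1]$, which is one minus the disparity. A policy is a randomized Markov policy, or a finite mixture of these whose component is drawn when the episode starts. Its expected totals from $s$ are $V_r^\pi(s)$ and $V_g^\pi(s)$.

**Assumption 2.1 (Linear MDP).** For a known map $\phi$ with $\|\phi\|_2\le1$, the transition law at step $h$ is $P_h(\cdot\mid x)=\phi(x)^\top\mu_h$, and $r=\phi^\top\theta_r$, $g=\phi^\top\theta_g$. The unknown parameters satisfy $\|\theta_r\|_2,\|\theta_g\|_2\le\sqrt d$ and $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$.

The last condition is the usual reading of the normalization of Jin et al. (2020).

**Assumption 2.2 (Lipschitz features).** $\|\phi(s,a)-\phi(s,a')\|_2\le\rho\|a-a'\|_2$.

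**Assumption 2.3 (Initial states).** The sequence $s_1^1,\dots,s_1^K$ is fixed before the interaction and revealed one episode at a time. For each $k$, some policy has $V_g^\pi(s_1^k)\ge\tilde c$.

**The Online Setting.** Let $\mathrm{OPT}(s)=\sup\{V_r^\pi(s):V_g^\pi(s)\ge\tilde c\}$. For the deployed policies $\pi^k$, define

$$\mathrm{Regret}_+(K)=\sum_{k}\big[\mathrm{OPT}(s_1^k)-V_r^{\pi^k}(s_1^k)\big]_+,\qquad \mathrm{Distortion}_+(K)=\sum_k\big[\tilde c-V_g^{\pi^k}(s_1^k)\big]_+ .$$

These dominate the signed criteria of Yin et al. By Azuma's inequality, scoring the drawn Markov components instead of the mixtures changes the signed criteria by only $\tilde O(H\sqrt K)$.

## 3 Algorithms and Analysis

### 3.1 TierFair

Confidence intervals narrower than the usual ones require samples that did not influence their own collection. TierFair therefore keeps a sequence of *tiers*, each with three folds of data.

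- The *open* fold decides how its tier explores.
- The *sealed* fold supplies value estimates to later tiers.
- The *audit* fold sets the weights of compensating policies, whose trajectories are discarded.

A preliminary learner, the *pilot*, supplies coarse estimates to all tiers.

#### 3.1.1 Explicit Construction

**Parameters.** Assume $K\ge d^3$, since otherwise our bound exceeds $HK$. Let $I\subset\mathcal A$ be a grid with covering radius at most $1/(\rho H^2K\sqrt d)$ and size $M\le(1+\rho H^2K\sqrt{dm})^m$. From now on, actions lie in $I$ and the threshold is $c=[\tilde c-1/K]_+$. For a failure probability $p$ and a large absolute constant $C_0$, put

$$\zeta=C_0\log\frac{2dHK\log(3M)}p,\qquad \chi=\min\{\zeta+\log M,\ d\zeta\},\qquad\beta=7\sqrt\chi,$$

$$\eta=(d^3/K)^{1/5},\qquad\varepsilon=\min\Big\{\sqrt{d\chi H^3/K},\ \eta/6\Big\},\qquad J=\lceil8\log(4H^2/\varepsilon)\rceil,$$

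$$\varsigma=\frac1{256dH^4},\qquad\Xi=\frac{768d^2H^4\zeta}\chi,\qquad\Gamma=\frac{128d^2H^2\zeta}{\sqrt\chi}.$$

Write $\Pi_{\mathcal J}$ for projection onto an interval $\mathcal J$. The policy $\mathrm{SM}(R)$ has probabilities proportional to $\exp(\alpha R_h(s,a))$, where $\alpha=H\log(3M)/\varepsilon$. Its mean score is within $\varepsilon/H$ of $\max_aR_h(s,a)$. All backward recursions start from zero at step $H+1$.

**Prices and Tasks.** A price $\lambda\in[0,1]$ defines the reward $r_\lambda=(1-\lambda)r+\lambda g$, with policy values $V^\pi_{\lambda,h}$ and optimal values $V^\star_{\lambda,h}$. At step $h$, write $Pf(x)=\int f\,dP_h(\cdot\mid x)$ and $T_\lambda f=r_\lambda+Pf$. Let $\mathcal P=2^{-n}\mathbb Z\cap[0,1]$ with $n=\lceil\log_2(H/\varepsilon)\rceil$, and let $[\lambda]$ be a nearest point of $\mathcal P$.

A *task* is a pair $(\lambda,\star)$ or $(\lambda,\pi)$. Its aggregator $\mathsf A_hQ(s)$ is $\max_aQ(s,a)$ in the first case and $\mathbb E_{a\sim\pi_h(s)}Q(s,a)$ in the second.

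**Regression.** Given step-$h$ transitions $(x_\tau,s'_\tau)$ with weights $\sigma_\tau$, let $\phi_\tau=\phi(x_\tau)$ and

$$\Sigma=\varsigma \mathbf I+\sum_\tau\frac{\phi_\tau\phi_\tau^\top}{\sigma_\tau^2},\qquad\hat Pf(x)=\phi(x)^\top\Sigma^{-1}\sum_\tau\frac{\phi_\tau f(s'_\tau)}{\sigma_\tau^2}.$$

Define $\hat T_\lambda f$ likewise, with responses $r_\lambda(x_\tau)+f(s'_\tau)$. A superscript names the sample used.

**The Pilot.** The pilot, marked by superscript $0$, uses unit weights and ridge parameter $1$. With $\Lambda_h$ its Gram matrix, let

$$u_h(x)=d\sqrt\zeta\,\|\phi(x)\|_{\Lambda_h^{-1}}+\varepsilon/H,\qquad U_h(s)=\max_a\Pi_{[0,1]}(\hat P^0U_{h+1}+2u_h)(s,a).$$

Put $n_h=H-h+1$. For each task, let $Q_h^0=\Pi_{[0,n_h]}\hat T^0_\lambda V^0_{h+1}$, $V_h^0=\mathsf A_hQ_h^0$, and

$$\mathcal J_h(x)=[-n_h,2n_h]\cap\big[Q_h^0(x)-2HU_h(s),\ Q_h^0(x)+2HU_h(s)\big].$$

The variance proxy is a maximum over the tasks $(\lambda,\star)$:

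$$\upsilon_h(x)=1+11H^2U_h(s)+\max_{\lambda\in\mathcal P}\Big[\Pi_{[0,H^2]}\hat P^0\big((V^0_{h+1})^2\big)-\big(\Pi_{[0,H]}\hat P^0V^0_{h+1}\big)^2\Big]_+(x).$$

**The Tiers.** The tiers are numbered $0,\dots,J$, and tier $0$ never receives data. Each stored transition receives two permanent weights, computed from the quantities in force when its episode began:

$$\sigma^2=\max\{\upsilon_h,\ \Xi U_h,\ \Gamma w_h,\ 18d\zeta w_h^2\},\qquad\tilde\sigma^2=\max\{H^2,\ \Xi U_h,\ \Gamma\tilde w_h,\ 18d\zeta\tilde w_h^2\}.\tag{1}$$

Here $w_h(x)$ and $\tilde w_h(x)$ equal $\|\phi(x)\|_{\Sigma^{-1}}$ for the tier's **open** fold, weighted by $\sigma$ and by $\tilde\sigma$ respectively. Open and sealed regressions use $\sigma$, and audit regressions use $\tilde\sigma$. The bonuses of tier $j$ are

$$b_h^j=2\beta w_h+\min\{\beta\tilde w_h,\ \beta^2\tilde w_h^2/\varepsilon\},\qquad e_h^j=\min\{4HU_h,\ b_h^j\}.$$

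**Sealed Estimates.** For the task $(\lambda,\star)$ with $\lambda\in\mathcal P$, tier $j$ computes

$$\underline Q_h=\Pi_{\mathcal J_h}(\hat T_\lambda^{\rm sealed}\underline V_{h+1}-\beta w_h),\qquad\underline V_h=\mathsf A_h\underline Q_h,\qquad\Delta_h=\underline V_h-\underline Q_h .$$

For any $\lambda\in[0,1]$, use the recursion at $[\lambda]$ to define $G_j(\lambda)=\underline V_1(s_1^k)-3\varepsilon$ and $\pi_\lambda^j=\mathrm{SM}(\underline Q)$.

**Audit Estimates.** For the task $(\lambda,\pi)$ with $\lambda\in\{0,1\}$, tier $j$ computes

$$\hat Q_h=\Pi_{\mathcal J_h}(\hat T^{\rm audit}_\lambda\hat V_{h+1}),\qquad \hat V_h=\mathsf A_h\hat Q_h.$$

The two numbers $\hat V_1(s_1^k)$ are its estimates $\hat V_r^\pi$ and $\hat V_g^\pi$. They extend linearly to mixtures.

**Exploration.** At a price $\nu$, tier $j\ge1$ takes $\Delta_h$ from tier $j-1$ at $[\nu]$ and computes

$$R_h=4e_h^j-\Delta_h+\Pi_{[0,\,16H(H-h)U_h]}(\hat P^{\rm open}D_{h+1}+\beta w_h),\qquad D_h=\max_aR_h,\qquad\pi^{\rm e}=\mathrm{SM}(R),$$

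$$Y_h=\min\Big\{2H,\ 17H^3U_h,\ \mathbb E_{a\sim\pi_h^{\rm e}}\big[\Delta_h+\Pi_{[0,2H]}(\hat P^{\rm open}Y_{h+1}+\beta w_h)\big]\Big\}.$$

It returns $\pi^{\rm e}$ and the two numbers

$$F=G_{j-1}(\nu)+D_1(s_1^k)+20\varepsilon,\qquad X=D_1(s_1^k)+Y_1(s_1^k)+20\varepsilon .$$

**Algorithm 1 (TierFair, episode $k$).**

1. If $U_1(s_1^k)>\eta$, announce $\kappa_k=H$, play the maximizing actions in the recursion for $U$, and give the trajectory to the pilot. Otherwise set $j=1$ and $\mathbf o=(0,16H^2)\in\mathbb R^2$, and continue.
2. Let $\ell(\lambda)=(1-\lambda)v+\lambda c$ be the line through $\mathbf o$ and $(1,c)$. Form the polygon
$$\hat{\mathcal C}=\overline{\rm conv}\{(\lambda,y):0\le\lambda\le1,\ G_{j-1}(\lambda)\le y\le\ell(\lambda)\}.$$
Let $\mathbf z=(\nu,y_0)$ be its centroid and $\hat\delta=\max_{\hat{\mathcal C}}(\ell(\lambda)-y)$ its depth.
3. Obtain $\pi^{\rm e},F,X$ from tier $j$ at price $\nu$. If $F<y_0$, the tier *rejects*: set $\mathbf o\leftarrow\frac34\mathbf z+\frac14\mathbf o$ and $j\leftarrow j+1$, and return to step 2.
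4. Otherwise the tier *accepts*. Put $t=\hat\delta/(36X)$. Consider the policies $q=t\pi^{\rm e}+(1-t)q'$, where $q'$ is a mixture of $\{\pi^{j-1}_\lambda\}_{\lambda\in\mathcal P}$. Let $\pi^k$ minimize $\max\{v-\hat V_r^q,\ c-\hat V_g^q\}$ among them, using the audit estimates of tier $j-1$.
5. Announce $\kappa_k=4\hat\delta+1/K$ and deploy $\pi^k$. If the component $\pi^{\rm e}$ is drawn, store the trajectory in a uniformly random fold of tier $j$. Otherwise store nothing.

If the polygon is degenerate, $t>1$, or all tiers reject, the agent plays arbitrarily and stores nothing. With high probability none of this happens.

#### 3.1.2 Analysis

**Theorem 3.1 (Certified bounds).** Under Assumptions 2.1–2.3, with probability at least $1-p$, every episode satisfies

$$V_r^{\pi^k}(s_1^k)\ge\mathrm{OPT}(s_1^k)-\kappa_k,\qquad V_g^{\pi^k}(s_1^k)\ge\tilde c-\kappa_k,$$

and

$$\max\{\mathrm{Regret}_+(K),\mathrm{Distortion}_+(K)\}\le\sum_k\kappa_k=\tilde O\Big(\sqrt{d\min\{m,d\}H^3K}+d^{9/5}H^3K^{2/5}\Big).$$

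Here $\tilde O$ hides absolute constants and powers of $\log(2dHKm(1+\rho)/p)$.

The proof begins in Appendix A.1. The recursions are evaluated only at visited states, and step 4 is a linear program. The running time is therefore polynomial in $d,H,K,M$, as it is for L-UCBFair. In both methods $M$ is exponential in $m$.

Ignoring logarithms, the bound of Yin et al. is nontrivial for $K\ge d^3H^2$, and ours is at least as good for $K\ge d^3H^{10}$. Our first term dominates the second for $K\ge d^{13}H^{15}$.

### 3.2 Lower Bound

**Theorem 3.2.** Let $d,H\ge4$, $m\ge1$ and $K\ge d^2H$. For every algorithm there is an instance satisfying Assumptions 2.1–2.3, with $\rho\le\sqrt2$ and one fixed initial state, on which the expected regret and the expected distortion are both $\Omega(\sqrt{d\min\{m,d\}H^3K})$. This holds even for the signed criteria.

**Concluding remarks.** Theorems 3.1 and 3.2 determine the minimax rate for large $K$, up to logarithms. We do not claim that the lower-order term is sharp. We also do not cover initial states chosen in reaction to earlier trajectories. That distinction already matters in the analysis of linear bandits (Jin, 2026).

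## A Proof

**Conventions.** Every function used as a regression target is built from $O(1)$ linear forms $\phi^\top y$ and norms $\|A\phi\|_2$. The construction uses $O(1)$ sums, products, minima, maxima and softmax averages. The true value functions of our tasks also have this form, because their action values are linear in $\phi$.

Each such function has $O(d^2)$ parameters. Their ranges and the Lipschitz constants are polynomial in $d,H,K,\zeta,\log(3M)$. At inverse-polynomial precision, these functions and their scaled differences therefore have sup-norm covers of log-size $O(d^2L)$, where $L=\log(2dHK\zeta\log(3M)/p)$.

We choose $C_0$ so that every $O(L)$ term below is at most $\zeta$. This is possible because $L$ depends only logarithmically on $C_0$. Union bounds over the polynomially many episodes, steps, tiers, folds and prices then give total failure probability at most $p$. All lemmas refer to the resulting event. Facts 1–5 are collected in Appendix A.7.

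### A.1 Proof of Theorem 3.1

**Outline.** We bound each certificate by the expected exploration performed in its episode, and then bound the total exploration. If tier $j$ accepts in episode $k$, let $t_k=t$ and

$$\mathrm{cost}_k=\varepsilon+\mathbb E^{\pi^{\rm e}}\sum_h\min\{b_h^j,H^2\}.$$

**Lemma A.1.** In every non-pilot episode some tier accepts, and both shortfalls are at most $\kappa_k=O(t_k\,\mathrm{cost}_k)+1/K$.

**Lemma A.2.** The pilot takes $\tilde O(d^3H^2/\eta^2)$ episodes. Over the remaining episodes,

$$\sum_kt_k\,\mathrm{cost}_k=\tilde O\Big(\sqrt{d\chi H^3K}+\sqrt{d^3H^6K\eta}+d^3H^3/\eta^2\Big).$$

*Proof of Theorem 3.1.* Each pilot episode contributes $H$. Add the two lemmas, and use $\chi=\tilde O(\min\{m,d\})$ and $\sqrt{d^3K\eta}=d^3/\eta^2=d^{9/5}K^{2/5}$. ∎

### A.2 Preparation for Lemma A.1

For a given task, call $V$ *admissible at step $h$* if it takes values in $[-n_h,2n_h]$ and $|V-V^0_h|\le2HU_h$. Applying $\mathsf A_h$ to any $Q$ with $Q(x)\in\mathcal J_h(x)$ gives an admissible function. In particular, $\underline V_h$ and $\hat V_h$ are admissible.

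**Lemma A.3 (Pilot).** In every episode, for all $h$ and $x=(s,a)$:

(a) $\min\{1,u_h+PU_{h+1}\}(x)\le U_h(s)\le\max_{a'}\min\{1,3u_h+PU_{h+1}\}(s,a')$. Hence $U_h(s)\ge PU_{h+1}(x)$ and $U_h\ge\varepsilon/H$.

(b) The versions of $U$ in episodes $\tau\le k$ satisfy $U_h^k\le3U_h^\tau$.

(c) If $V$ is admissible at step $h+1$, then $[T_\lambda V(x)-\varepsilon,\ T_\lambda V(x)+\varepsilon]\subset\mathcal J_h(x)$. The true value functions of the task are admissible.

(d) $0\le\upsilon_h(x)-1-\max_{\lambda\in\mathcal P}\mathrm{Var}_x(V^\star_{\lambda,h+1})\le22H^2U_h(s)$.

*Proof.* By Fact 1 and the covering bound, every target $f$ with values in $[0,1]$ has $|\hat P^0f-Pf|\le u_h-\varepsilon/H$. This includes the ridge bias, which is at most $\sqrt d\|\phi\|_{\Lambda_h^{-1}}$. Likewise $|Q_h^0-T_\lambda V^0_{h+1}|\le Hu_h-\varepsilon$. Part (a) follows. Part (b) follows from (a) by backward induction, since $u_h^k\le u_h^\tau$.

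For (c), note that $T_\lambda V\in[-n_h+1,2n_h-1]$. If $U_h(s)=1$, then $\mathcal J_h(x)=[-n_h,2n_h]$ and the inclusion holds. Otherwise (a) gives

$$|T_\lambda V-Q_h^0|\le Hu_h-\varepsilon+2HPU_{h+1}\le2HU_h-\varepsilon.$$

Admissibility of the true values follows by induction.

For (d), the estimated variance is within $3H^2\min\{1,u_h\}\le3H^2U_h$ of $\mathrm{Var}_x(V^0_{h+1})$. The latter is within $4HP|V^0_{h+1}-V^\star_{\lambda,h+1}|\le8H^2U_h$ of $\mathrm{Var}_x(V^\star_{\lambda,h+1})$. ∎

For a given fold and step, write $S(f)=\sum_\tau\phi_\tau\sigma_\tau^{-2}(f(s'_\tau)-Pf(x_\tau))$. In statements about the audit regression, read $\tilde\sigma,\tilde w$ for $\sigma,w$.

**Lemma A.4 (Regression).** The following hold for every episode $k$, tier and step.

(a) Under either weighting, the Gram matrix of each fold lies between $\frac12\Sigma^{\rm open}$ and $2\Sigma^{\rm open}$.

(b) $|\hat P^{\rm open}f-Pf|\le\beta w_h$ for $f\in\{D_{h+1},Y_{h+1}\}$.

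(c) Let $V$ be the step-$(h+1)$ function of a sealed or audit recursion, and let $V^{\rm true}$ be the true value function of its task. Put $Z_h=\phi^\top\Sigma^{-1}S(V^{\rm true})$. Then everywhere

$$|\hat T_\lambda V-T_\lambda V-Z_h|\le\sqrt\chi\,w_h/H.$$

Moreover, $|\hat T_\lambda V-T_\lambda V|\le\beta w_h$ at all states outside a set $B_h$. Every policy started at $s_1^k$ satisfies $\sum_h\Pr(s_h\in B_h)\le\varepsilon/(5HK)$.

(d) The audit estimates of tier $j$ have error at most $3\varepsilon+\mathbb E^\pi\sum_he_h^j$ for each policy $\pi$ that the tier evaluates.

We prove this in Appendix A.5. Now fix an episode, evaluate all values at $s_1^k$, and define

$$W_j(\pi)=5\varepsilon+\mathbb E^\pi\sum_he_h^j.$$

This quantity is linear under mixing.

**Lemma A.5.** For all $\lambda\in[0,1]$ and all policies $\pi$,

$$V_\lambda^\pi-W_j(\pi)\le G_j(\lambda)\le V_\lambda^{\pi_\lambda^j}.\tag{2}$$

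The outputs of tier $j$ at price $\nu$ satisfy

$$F\ge V_\nu^\pi-W_{j-1}(\pi)+4W_j(\pi).\tag{3}$$

If tier $j$ accepts, then

$$F-V_\nu^{\pi^{\rm e}}\le X\le54\,\mathrm{cost}_k.\tag{4}$$

*Proof.* In a sealed recursion, let $\mathrm{res}_h=T_{[\lambda]}\underline V_{h+1}-\underline Q_h$. Both terms lie in $\mathcal J_h$, so $|\mathrm{res}_h|\le4HU_h$. Outside $B_h$, Lemma A.4(c) gives $0\le\mathrm{res}_h\le e_h^j$. Telescoping gives

$$V^\pi_{[\lambda]}=\underline V_1+\mathbb E^\pi\sum_h(\mathrm{res}_h-\Delta_h).$$

Rounding the price costs at most $\varepsilon$, and so do the sets $B_h$. Hence

$$G_j(\lambda)+\varepsilon\le V_\lambda^\pi+\mathbb E^\pi\sum_h\Delta_h\le G_j(\lambda)+W_j(\pi).\tag{5}$$

Since $\Delta_h\ge0$, and $\mathbb E\sum_h\Delta_h\le\varepsilon$ under $\pi_\lambda^j$, this proves (2).

For the rest of the proof, $\Delta$, $\mathrm{res}$ and $\underline V$ belong to tier $j-1$ at price $[\nu]$. Some action has $\Delta_h=0$, so $0\le D_h\le16Hn_hU_h$. By Lemma A.3(a), $PD_{h+1}$ lies in the projection interval in the definition of $R_h$. Lemma A.4(b) now gives

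$$R_h=4e_h^j-\Delta_h+PD_{h+1}+z_h,\qquad0\le z_h\le\min\{b^j_h,16H^2\}.$$

Thus $D_1\ge\mathbb E^\pi\sum_h(4e_h^j-\Delta_h)$ for every $\pi$. Together with (5) for tier $j-1$, this proves (3).

Telescoping along $\pi^{\rm e}$ gives $D_1+\mathbb E\sum_h\Delta_h\le32\,\mathrm{cost}_k$. Similarly, $Y_1\le\mathbb E\sum_h\Delta_h+2\,\mathrm{cost}_k$. Hence $X\le54\,\mathrm{cost}_k$.

Finally, put $N_h(s)=\mathbb E^{\pi^{\rm e}}[\sum_{i\ge h}(\Delta_i-[\mathrm{res}_i]_+)\mid s_h=s]$. It has three upper bounds:

- $N_h\le\underline V_h-V^{\pi^{\rm e}}_{[\nu],h}\le2H$.
- $N_h\le17H^3U_h$. Indeed, $\mathbb E_{a\sim\pi^{\rm e}_i}R_i\ge-\varepsilon/H$ implies $\mathbb E_{a\sim\pi^{\rm e}_i}\Delta_i\le17H^2U_i$, and $U_i(s_i)$ is a supermartingale.
- $N_h\le\mathbb E_{a\sim\pi_h^{\rm e}}[\Delta_h+PN_{h+1}]$.

Backward induction with Lemma A.4(b) gives $N_h\le Y_h$. Negative residuals occur only on the sets $B_h$, so $\underline V_1-V_\nu^{\pi^{\rm e}}\le Y_1+2\varepsilon$. This implies $F-V_\nu^{\pi^{\rm e}}\le X$. ∎

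### A.3 Proof of Lemma A.1

For a point $\mathbf x=(\lambda,y)$, write $\mathbf x[\pi]=y-V_\lambda^\pi$. This is affine in $\mathbf x$.

**An invariant.** Whenever step 2 is entered with index $j$, we claim that

$$W_{j-1}(\pi)\le\tfrac13\,\mathbf o[\pi]\quad\text{for all }\pi.\tag{6}$$

Initially $W_0\le5H^2$ and $\mathbf o[\pi]\ge15H^2$. After a rejection, (3) gives

$$4W_j(\pi)\le\mathbf z[\pi]+\tfrac13\mathbf o[\pi]=\tfrac43\big(\tfrac34\mathbf z+\tfrac14\mathbf o\big)[\pi].$$

This is (6) for the new point.

The first coordinate of $\mathbf o$ stays below $1$, and $\mathbf o[\pi]\ge0$. Hence $v\ge V_r^\pi$ whenever $V_g^\pi\ge c$. By Lemma A.6, $v\ge\max\{0,\mathrm{OPT}(s_1^k)-1/K\}$.

**Some tier accepts.** Consider the convex set

$$\mathcal C=\{(\lambda,y):0\le\lambda\le1,\ V_\lambda^\star\le y\le\ell(\lambda)\}.$$

It contains $\mathbf o$. By (2) and (6), every $\mathbf x\in\hat{\mathcal C}$ has $\mathbf x[\pi]\ge-\frac13\mathbf o[\pi]$ for all $\pi$. Also $G_{j-1}(\lambda)\le V^\star_\lambda$. Therefore

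$$\tfrac34\hat{\mathcal C}+\tfrac14\mathbf o\ \subset\ \mathcal C\ \subset\ \hat{\mathcal C}.\tag{7}$$

After a rejection, the new line lies below the old one and passes through the centroid of the leftmost set in (7). By Fact 4, $\mathcal C$ loses at least a fraction $\frac49\cdot\frac9{16}=\frac14$ of its area.

The initial area is at most $16H^2$. On the other hand, $\ell(\lambda)-V^\star_\lambda$ is $17H^2$-Lipschitz, and by (6) it is at least $15\varepsilon$ at the price of $\mathbf o$. The area is therefore always at least $\varepsilon^2/H^2$. So the polygon is never degenerate, and $J$ rejections are impossible.

**Exploration can be compensated.** Suppose tier $j$ accepts. By (4), $\mathbf z[\pi^{\rm e}]\le X$. Let $A=\max_{\hat{\mathcal C}}\mathbf x[\pi^{\rm e}]$. The affine function $\mathbf x[\pi^{\rm e}]+A/3$ is nonnegative on $\hat{\mathcal C}$. Fact 4 gives $\frac43A\le3X+A$, so $A\le9X$.

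Let $\delta=\max_\lambda(\ell(\lambda)-V_\lambda^\star)$. By (7), $\frac34\hat\delta\le\delta\le\min\{\hat\delta,A\}$. It follows that $t\le\frac13$ and $tA\le\hat\delta/4$. Now consider the concave function

$$\Phi(\lambda)=t\big(\ell(\lambda)-V_\lambda^{\pi^{\rm e}}\big)+(1-t)\big(\ell(\lambda)-V_\lambda^\star\big).$$

On the interval $\{\lambda:V_\lambda^\star\le\ell(\lambda)\}$ we have $\Phi\le\frac54\hat\delta$, and $\Phi\ge\frac34\hat\delta$ at some point of it. At an endpoint of this interval lying in $(0,1)$, we have $\Phi\le\hat\delta/4$. Concavity then gives $\Phi\le\frac54\hat\delta$ on all of $[0,1]$.

Define $\mathrm{Gap}(q)=\max\{v-V_r^q,\ c-V_g^q\}=\max_\lambda(\ell(\lambda)-V_\lambda^q)$. Since $\mathbf o$ lies on $\ell$, (6) gives

$$W_{j-1}(q)\le\tfrac13\mathrm{Gap}(q)\quad\text{for every policy }q.\tag{8}$$

By the minimax theorem and the bound on $\Phi$, some mixture $\pi'$ has $\mathrm{Gap}(t\pi^{\rm e}+(1-t)\pi')\le\frac32\hat\delta$. By (8), $(1-t)W_{j-1}(\pi')\le\hat\delta/2$.

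By (2) and the minimax theorem again, some mixture $q'$ of the policies $\pi_\lambda^{j-1}$ has reward and utility at least those of $\pi'$ minus $W_{j-1}(\pi')$. Thus $q^\circ=t\pi^{\rm e}+(1-t)q'$ is available in step 4 and has $\mathrm{Gap}(q^\circ)\le2\hat\delta$.

**The audit finds a good mixture.** By Lemma A.4(d) and (8), the objective in step 4 lies between $\frac23\mathrm{Gap}(q)$ and $\frac43\mathrm{Gap}(q)$. Therefore

$$\mathrm{Gap}(\pi^k)\le2\,\mathrm{Gap}(q^\circ)\le4\hat\delta=144\,tX.$$

Both shortfalls are at most $\mathrm{Gap}(\pi^k)+1/K$, and (4) completes the proof. ∎

### A.4 Proof of Lemma A.2

**Pilot episodes.** The upper estimate behind Lemma A.3(a) applies to the action that the pilot plays. Since $3\varepsilon\le\eta/2$, each pilot episode satisfies

$$\eta/2\le\mathbb E\sum_h\min\{1,3d\sqrt\zeta\|\phi\|_{\Lambda_h^{-1}}\}.$$

If there are $N$ such episodes, Facts 2 and 3 give $N\eta=O(Hd^{3/2}\zeta\sqrt N+H\zeta)$. This proves the first claim.

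**Other episodes.** Episode $k$ is stored with probability $t_k$. By Fact 3,

$$\sum_kt_k\,\mathrm{cost}_k\le K\varepsilon+2H^3\zeta+2\sum_{\rm stored}\min\{b,H^2\},$$

where the last sum runs over all transitions stored in any tier.

In a non-pilot episode, $\mathbb EU_h(s_h)\le\eta$ under every policy. Since $K\eta\ge1$, Fact 3 and Lemmas A.3(d) and A.7 give

$$\sum_{\rm stored}U=\tilde O(KH\eta),\qquad\sum_{\rm stored}\upsilon=\tilde O(KH^2+KH^3\eta).$$

By Lemma A.4(a), the three Gram matrices of a tier sum to at most $5\Sigma^{\rm open}$. Also $w^2/\sigma^2\le1$. Applying Fact 2 to the summed matrices gives $\sum_{\rm stored}w^2/\sigma^2\le JHd\zeta$, and the same holds for $\tilde w^2/\tilde\sigma^2$.

We treat the two summands of $b$ separately, each capped at $H^2$. Split the transitions according to the term attaining the relevant maximum in (1).

- **$\sigma^2=\upsilon$.** Cauchy–Schwarz bounds the contribution by $2\beta\sqrt{JHd\zeta\sum\upsilon}=\tilde O(\sqrt{d\chi H^3K}+\sqrt{d^2H^4K\eta})$.
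- **$\tilde\sigma^2=H^2$.** The quadratic form of the bonus gives $\sum\beta^2\tilde w^2/\varepsilon=\tilde O(d\chi H^3/\varepsilon)$.
- **The term $\Xi U$, under either weighting.** Cauchy–Schwarz gives $2\beta\sqrt{JHd\zeta\,\Xi\sum U}=\tilde O(\sqrt{d^3H^6K\eta})$.
- **The term $\Gamma w$, under either weighting.** Here $w=\Gamma w^2/\sigma^2$, so the contribution is at most $2\beta\Gamma JHd\zeta=\tilde O(d^3H^3)$.
- **The term $18d\zeta w^2$, under either weighting.** There are at most $18JHd^2\zeta^2$ such transitions, and they contribute $\tilde O(d^2H^3)$.

Finally, $K\varepsilon+d\chi H^3/\varepsilon\le2\sqrt{d\chi H^3K}+6d\chi H^3/\eta$. Since $\chi\le d\zeta$ and $\eta\le1$, the lemma follows. ∎

### A.5 Proof of Lemma A.4

Given the past, the fold label of an exploratory episode is independent of its trajectory. We may therefore reveal the label before or after the trajectory, as convenient.

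**Step 1: comparing the folds.** Let $\Sigma$ be the open Gram matrix and $\Sigma'$ that of another fold. Put $\iota_\tau=1,-1,0$ according as transition $\tau$ goes to the first fold, the second, or neither. For fixed $y$, let $a_\tau=(y^\top\phi_\tau)^2/\sigma_\tau^2$.

Reveal labels last. Then $\exp(\sum_\tau(\pm\iota_\tau a_\tau-\iota_\tau^2a_\tau^2/2))$ is a supermartingale. Ville's inequality and a net give, for all $\|y\|_2^2\le6d\zeta/\varsigma$,

$$|y^\top(\Sigma-\Sigma')y|\le\tfrac12\sum_\tau\iota_\tau^2a_\tau^2+d\zeta .$$

Scale $y$ so that $y^\top(\Sigma+\Sigma')y=6d\zeta$. By (1), $a_\tau\le6d\zeta w_\tau^2/\sigma_\tau^2\le\frac13$, where $w_\tau$ is the width at the time of collection. The right side is then at most $2d\zeta=\frac13y^\top(\Sigma+\Sigma')y$. This proves (a).

From now on, $\Sigma$ is the current Gram matrix of the fold in use. Part (a) and (1) imply

$$\|\phi(x)\|_{\Sigma^{-1}}\le\sqrt2\,w_h(x),\qquad\|\phi_\tau\|_{\Sigma^{-1}}/\sigma_\tau^2\le\sqrt2/\Gamma.\tag{9}$$

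**Step 2: small targets.** Let $\mathcal F$ consist of the functions and scaled differences described in the conventions that are bounded by $16H^2$. We claim that

$$f\in\mathcal F,\quad f^2\le256H^4U_{h+1}\quad\Longrightarrow\quad\|S(f)\|_{\Sigma^{-1}}\le2\sqrt\chi.\tag{10}$$

Reveal labels first. For fixed $(y,f)$, put $\xi_\tau=y^\top\phi_\tau\sigma_\tau^{-2}(f(s'_\tau)-Pf(x_\tau))$. Retain the terms with $|y^\top\phi_\tau|\sigma_\tau^{-2}\le1/(32H^2)$, which is a predictable condition. These terms have $|\xi_\tau|\le1$, so $\exp(\sum(\xi_\tau-\mathrm{Var}_\tau\xi_\tau))$ is a supermartingale.

Apply Ville's inequality over a net of $\{\|y\|_2\le d^2\zeta/\sqrt\varsigma\}\times\mathcal F$. For all pairs in this set,

$$y^\top S(f)\le\sum_\tau\mathrm{Var}_\tau\xi_\tau+d^2\zeta\qquad\text{whenever }\max_\tau|y^\top\phi_\tau|\sigma_\tau^{-2}\le\frac1{64H^2}.$$

Take $y=a\,\Sigma^{-1}S(f)/\|S(f)\|_{\Sigma^{-1}}$ with $a=d^2\zeta/\sqrt\chi$. The side condition holds by (9). For $f$ as in (10), Lemma A.3(a,b) and (1) give

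$$\mathrm{Var}_{x_\tau}(f)\le768H^4U_h^\tau(s_\tau)\le\sigma_\tau^2\,\chi/(d^2\zeta).$$

Hence $a\|S(f)\|_{\Sigma^{-1}}\le a^2\chi/(d^2\zeta)+d^2\zeta=2d^2\zeta$, which is (10).

If the true backup of $f$ is $\phi^\top\vartheta$, its regression error is $\phi^\top\Sigma^{-1}(S(f)-\varsigma\vartheta)$. The functions $D_{h+1}$ and $Y_{h+1}$ satisfy the hypothesis of (10) by construction, and for them $\sqrt\varsigma\|\vartheta\|_2\le1$. This proves (b).

For (c), admissibility lets us apply (10) to $4H(V-V^{\rm true})$. Here $\sqrt\varsigma\|\vartheta\|_2\le1/(8H)$, so

$$|\hat T_\lambda V-T_\lambda V-Z_h|\le\sqrt2\,w_h\Big(\frac{\sqrt\chi}{2H}+\frac1{8H}\Big)\le\frac{\sqrt\chi\,w_h}H .$$

**Step 3: conditional independence.** For each episode, draw in advance:

- a uniform variable that decides whether to explore;
- a fold label;
- an independent trajectory seed for the pilot and for each pair of tier and fold.

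Generate each stored trajectory from the seed of its destination. Fix a sealed or audit fold of tier $j$, and let $\mathcal G$ be generated by all these variables except that fold's seeds.

*Sealed fold.* Whether the pilot or a tier $i\le j$ takes an episode depends only on the initial state, the pilot's data, the open data of tiers up to $j$, and the sealed data of tiers below $j$. The same is true of its exploration policy, exploration probability and weight functions. By Assumption 2.3 and induction on episodes, all of these are $\mathcal G$-measurable.

*Audit fold.* Audit data affect only discarded trajectories. So the collection rules and the evaluated policies are $\mathcal G$-measurable.

In both cases, given $\mathcal G$, the fold consists of independent trajectories of fixed Markov policies, and $V^{\rm true}$ is fixed. Condition further on all these trajectories up to their step-$h$ actions. Then the step-$h$ features and weights are fixed, and the successors are independent with their true laws.

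**Step 4: the main term.** Under this conditioning, fix $y$ and put $c_\tau=y^\top\Sigma^{-1}\phi_\tau/\sigma_\tau^2$. By Fact 5, except with probability $2e^{-\chi}$,

$$|y^\top\Sigma^{-1}S(V^{\rm true})|\le\Big(2\chi\sum_\tau c_\tau^2\,\mathrm{Var}_{x_\tau}(V^{\rm true})\Big)^{1/2}+\tfrac23H\chi\max_\tau|c_\tau|.\tag{11}$$

On the events already established, $\mathrm{Var}_{x_\tau}(V^{\rm true})\le\sigma_\tau^2$. For the sealed fold this is Lemma A.3(d), and for the audit fold it follows from $\tilde\sigma\ge H$. By (9), the right side of (11) is then at most $2\sqrt\chi\|y\|_{\Sigma^{-1}}$.

If $\chi=d\zeta$, apply (11) on a $\frac12$-net of $\{\|y\|_{\Sigma^{-1}}=1\}$ of size at most $5^d$. This gives $|Z_h|\le4\sqrt{2\chi}\,w_h$ everywhere, and we take $B_h=\varnothing$.

Otherwise $\chi=\zeta+\log M$. Let $B_h$ be the set of states $s$ at which (11) fails for $y=\phi(s,a)$, for some $a\in I$ and one of the $O(|\mathcal P|)$ tasks. Each fixed state belongs to $B_h$ with probability $O(|\mathcal P|e^{-\zeta})$.

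Let $\bar\mu_1$ be the point mass at $s_1^k$, and let $\bar\mu_h=\sum_{i\le d}|\mu^i_{h-1}|$ for $h\ge2$. These measures are deterministic and have mass at most $d^{3/2}$. Under every policy, the law of $s_h$ is at most $\bar\mu_h$. Fubini's theorem and Markov's inequality give $\sum_h\bar\mu_h(B_h)\le\varepsilon/(5HK)$ with the required probability.

In either case, outside $B_h$ the total regression error is at most $(4\sqrt2+1)\sqrt\chi\,w_h\le\beta w_h$. This proves (c).

**Step 5: the audit.** The error of an audit estimate is $\sum_h\mathbb E^\pi\mathrm{err}_h$, where $\mathrm{err}_h=\hat Q_h-T_\lambda\hat V_{h+1}$. The set $\mathcal N_h=\{x:\beta\tilde w_h(x)\le\varepsilon\}$ is $\mathcal G$-measurable. There are three cases.

- If $s\notin B_h$ and $x\notin\mathcal N_h$, then $|\mathrm{err}_h|\le\min\{4HU_h,\beta\tilde w_h\}\le e_h^j$.
- If $s\notin B_h$ and $x\in\mathcal N_h$, the projection is inactive by Lemma A.3(c). Thus $|\mathrm{err}_h-Z_h|\le\sqrt\chi\,\tilde w_h/H\le\varepsilon/H+\chi\tilde w_h^2/(4\varepsilon)$.
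- If $s\in B_h$, then $|\mathrm{err}_h-Z_h\mathbf 1_{\mathcal N_h}|\le4H+\sqrt K$, because $\|S(V^{\rm true})\|_{\Sigma^{-1}}\le\sqrt K$. These states contribute at most $\varepsilon$ in total.

It remains to bound

$$\Psi=\sum_h\mathbb E^\pi[Z_h\mathbf 1_{\mathcal N_h}]=\sum_h\bar\phi_h^\top\Sigma_h^{-1}S_h(V^{\rm true}),\qquad\bar\phi_h=\mathbb E^\pi[\phi\mathbf 1_{\mathcal N_h}].$$

Given $\mathcal G$, reveal all audit trajectories together, one step at a time. By Step 3, Hoeffding's lemma and $\tilde\sigma\ge H$,

$$\mathbb E\exp\Big(a\Psi-\frac{a^2}8\sum_h\|\bar\phi_h\|^2_{\Sigma_h^{-1}}\Big)\le1\quad\text{for every real }a.$$

Take $a=\pm\zeta/\varepsilon$, and use Markov's inequality, Jensen's inequality and (9). Outside a further event of probability $2e^{-\zeta}$,

$$|\Psi|\le\varepsilon+\frac\zeta{4\varepsilon}\sum_h\mathbb E^\pi[\tilde w_h^2\mathbf 1_{\mathcal N_h}].$$

On $\mathcal N_h$ we have $(\chi+\zeta)\tilde w_h^2/(4\varepsilon)\le\beta^2\tilde w_h^2/\varepsilon\le e_h^j$, using $\varepsilon\le HU_h$. Adding these bounds proves (d). ∎

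### A.6 Proof of Theorem 3.2

**Construction.** Let $q=\min\{m,\lfloor d/4\rfloor\}$, $N=\lfloor d/(4q)\rfloor$ and $\gamma=\sqrt{N/(32HK)}$. Then $q\gamma\le1/(2H)$.

The states are $1,\dots,N$ and $\ast$, and $r=g=\mathbf 1\{s=\ast\}$. Episodes start at $\ast$, and the first transition is uniform on $\{1,\dots,N\}$. From step $2$ on, $\ast$ is absorbing.

Write $z=(2a_l-1)_{l\le q}$. For unknown signs $\omega_{h,i}\in\{\pm1\}^q$, state $i$ moves to $\ast$ at step $h\ge2$ with probability $1/H+\gamma\langle z,\omega_{h,i}\rangle$. Otherwise it stays at $i$.

Use the following features, padded with zeros:

$$\phi(i,a)=2^{-1/2}\big(\mathbf e_i,\ \mathbf e_i\otimes z/\sqrt q,\ 0\big),\qquad\phi(\ast,a)=(0,0,1).$$

For $h\ge2$, the measures for the three blocks are

$$\sqrt2\big((1-1/H)\delta_i+\delta_\ast/H\big),\qquad\sqrt{2q}\,\gamma\,\omega_{h,i,l}(\delta_\ast-\delta_i),\qquad\delta_\ast.$$

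For $h=1$ they are $\sqrt2\,\mathrm{Unif}$, $0$ and $\mathrm{Unif}$. Thus $\|\int f\,d\mu_h\|_2^2\le3N+1\le d$ for $|f|\le1$, and $\rho\le\sqrt2$.

The optimal value does not depend on $\omega$, and we set $\tilde c$ equal to it. Regret and distortion then coincide, and all their summands are nonnegative.

**Regret.** The optimal action has $z=\omega_{h,i}$. For $2\le h\le H/2$, every policy is in state $i$ with probability between $1/(4N)$ and $1/N$. For these $h$,

$$V^\star_{h+1}(\ast)-V^\star_{h+1}(i)\ge\sum_{u=0}^{H-h-1}\Big(1-\frac3{2H}\Big)^u\ge\frac H8.$$

The expected regret is therefore at least

$$\frac{H\gamma}8\sum_k\sum_{2\le h\le H/2}\sum_{i,l}\mathbb E\big[\mathbf 1\{s_h^k=i\}(1-z^k_{h,l}\,\omega_{h,i,l})\big].\tag{12}$$

Fix a summand, and consider two instances that differ only in $\omega_{h,i,l}$. The laws of the history before episode $k$ have KL divergence at most $(K/N)\cdot16H\gamma^2=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

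Given that history, $(s_h^k,a_h^k)$ has the same law in both instances. The two conditional expectations of the summand are nonnegative and add up to at least $1/(2N)$. Averaged over the two instances, the summand is thus at least $1/(8N)$.

Averaging (12) over all signs gives $\Omega(H^2\gamma qK)=\Omega(\sqrt{dqH^3K})$. Finally, $q\ge\min\{m,d\}/8$. ∎

### A.7 Preliminary Results

**Lemma A.6 (Rounding).** Rounding the actions of any policy to $I$ changes its reward and utility values by at most $1/K$.

*Proof.* It suffices to treat Markov policies. Their action values have the form $\phi^\top\vartheta$ with $\|\vartheta\|_2\le H\sqrt d$. By Assumption 2.2, rounding one action changes its action value by at most $1/(HK)$. Sum over the steps using the performance difference identity. ∎

**Lemma A.7 (Total variance, uniformly in the price).** For every policy with actions in $I$,

$$\mathbb E^\pi\sum_h\max_{\lambda\in\mathcal P}\mathrm{Var}_{x_h}(V^\star_{\lambda,h+1})\le4(n+2)^2H^2 .$$

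*Proof.* If $|f_h|\le B$ and $f_{H+1}=0$, shifting the index gives

$$\mathbb E\sum_h\mathrm{Var}_{x_h}(f_{h+1})\le\mathbb E\sum_h\big(f_h(s_h)^2-(Pf_{h+1}(x_h))^2\big)\le2B\,\mathbb E\sum_h|f_h(s_h)-Pf_{h+1}(x_h)|.$$

For $f=V_\lambda^\star$, the differences on the right are nonnegative, and their expected sum telescopes to at most $H$. So $V_0^\star$ has total variance at most $2H^2$.

For $f=V_\lambda^\star-V_{\lambda'}^\star$, the expected sum is at most $2H$ by the triangle inequality, and we may take $B=H|\lambda-\lambda'|$. Its total variance is at most $4H^2|\lambda-\lambda'|$. Hence the increments over all dyadic intervals of any one length have combined total variance at most $4H^2$.

For $\lambda\in\mathcal P$, the function $V_\lambda^\star$ is $V_0^\star$ plus at most one dyadic increment of each length $2^{-i}$, $0\le i\le n$. By Cauchy–Schwarz, its variance is at most $n+2$ times the sum of the variances of $V_0^\star$ and of all these dyadic increments. This bound does not depend on $\lambda$, and summing over $h$ proves the lemma. ∎

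We use the following standard results.

**Fact 1** (Jin et al., 2020, Lemma D.4). Consider adapted transitions with $\|\phi_\tau\|_2\le1$, and a class of functions bounded by $B$ with an $\epsilon$-cover of size $\mathcal N$. Use unit weights and $\Lambda=\mathbf I+\sum_{\tau\le k}\phi_\tau\phi_\tau^\top$. With probability $1-\delta$, for all $k$ and all $f$ in the class,
$$\|S(f)\|^2_{\Lambda^{-1}}\le4B^2\big(\tfrac d2\log(1+k)+\log(\mathcal N/\delta)\big)+8k^2\epsilon^2.$$

**Fact 2** (elliptical potential; Abbasi-Yadkori et al., 2011). If $\|y_k\|_2\le1$ and $A_k=a\mathbf I+\sum_{\tau<k}y_\tau y_\tau^\top$, then $\sum_{k\le K}\min\{1,\|y_k\|^2_{A_k^{-1}}\}\le2d\log(1+K/(ad))$.

**Fact 3** (multiplicative Chernoff bound). For adapted $\xi_k\in[0,B]$, with probability $1-2e^{-\zeta}$, each of $\sum_k\xi_k$ and $\sum_k\mathbb E[\xi_k\mid\text{past}]$ is at most twice the other plus $2B\zeta$.

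**Fact 4** (Grünbaum, 1960; Minkowski–Radon). A line through the centroid of a planar convex body leaves at least $4/9$ of the area on each side. A nonnegative affine function on the body is at most three times its value at the centroid.

**Fact 5** (Bernstein). For independent centered variables bounded by $B$ with total variance $V$, the absolute value of their sum exceeds $\sqrt{2Vx}+\frac23Bx$ with probability at most $2e^{-x}$.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Agarwal, Jin, Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
- Chu, Li, Reyzin, Schapire (2011). Contextual bandits with linear payoff functions. AISTATS.
- Dai, Luo, Wei, Zimmert (2023). Refined regret for adversarial MDPs with linear function approximation. ICML.
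- Dann, Li, Wei, Brunskill (2019). Policy certificates: Towards accountable reinforcement learning. ICML.
- Duan, Wang (2020). Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516.
- Ghosh, Zhou, Shroff (2022). Provably efficient model-free constrained RL with linear function approximation. NeurIPS.
- Ghosh, Zhou, Shroff (2024). Towards achieving sub-linear regret and hard constraint violation in model-free RL. AISTATS.
- Grünbaum (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math.
- He, Zhao, Zhou, Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML.
- Jin, C., Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
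- Kitamura et al. (2025). Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. NeurIPS.
- Liu, Dean, Rolf, Simchowitz, Hardt (2018). Delayed impact of fair machine learning. ICML.
- Peng, Zu, Shao, Liu (2026). Towards achieving optimal strong regret and constraint violation via computationally efficient model-free RL. ICML.
- Raab, Liu (2021). Unintended selection: Persistent qualification rate disparities and interventions. NeurIPS.
- Wang, Du, Yang, Salakhutdinov (2020). On reward-free reinforcement learning with linear function approximation. NeurIPS.
- Yin, Raab, Liu, Liu (2023). Long-term fairness with unknown dynamics. arXiv:2304.09362.
- Yu, Wei, Lee (2026). Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927.
- Zhou, D., Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS.
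- Zhou, D., Gu, Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT.
- Zhou, Z. (2026). Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497.
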